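# MINIMAX RATES IN SEMIMARTINGALE REGRESSION MODELS WITH MORE COVARIATES THAN SUBJECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $n$ replicates of the semimartingale regression model, which includes Aalen's additive risk model, when the number $p$ of covariates is $\gamma>1$ times a given lower bound on the expected number of subjects at risk. The coefficient vector is bounded in Euclidean norm but need not be sparse or smooth. The covariates and the noise satisfy moment conditions. The second moment matrix of the covariates is unknown, with eigenvalues in a known interval $[1/\kappa,1]$. We show that the minimax rate for one cumulative coefficient is $n^{-\omega/2+o(1)}$, where $\omega=\omega(\gamma,\kappa)\in(0,1)$ is an explicit ratio of elliptic integrals. The exponent is the same for censored survival data and for ordinary Gaussian linear regression. Under the same conditions we find the pointwise minimax exponent for a smooth coefficient, and show that uniformly consistent estimation of a cumulative coefficient is possible exactly when $p\le n^{1+o(1)}$.

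*Key words and phrases:* Additive risk model, semimartingale, minimax rate, ridge regression, harmonic measure.

*AMS (2020) Subject Classification:* Primary 62M09, 62C20; Secondary 62N02, 62J05, 60B20.

## 1. Introduction

McKeague (1986a, 1986b) studied estimation from $n$ replicates of the model

$$X(t)=X(0)+\int_0^t\alpha(s)'Y(s)\,ds+M(t),\qquad t\in[0,1]. \tag{1.1}$$

In this model $Y$ is a predictable vector of $p$ covariates, $\alpha$ is an unknown deterministic function, and the noise $M$ is a square integrable martingale. The influence of the $j$th covariate is summarized by

$$A_j(t)=\int_0^t\alpha_j(s)\,ds. \tag{1.2}$$

McKeague's sieve estimators and the least squares estimator of Aalen (1980, 1989) both rest on inverting a sample Gram matrix. Aalen's estimator has to be stopped once fewer than $p$ subjects remain at risk. A sieve does not remove this obstacle: for covariates that are fixed in time and a common basis, its Gram matrix is singular whenever $p>n$.

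We ask how well $A_j$ can be estimated beyond this point, assuming only moment bounds and an absence of collinearity in the population. We find that the rate $n^{-1/2}$ is then unattainable by any method, but that a polynomial rate survives at every fixed ratio of covariates to subjects. Its exponent is a harmonic measure, which we compute. It is attained by an estimator of Aalen's form,

$$\hat A_j^{(n)}(t)=\sum_{i=1}^n\int_0^t w_i(s)\,dX_i(s), \tag{1.3}$$

whose predictable weights extrapolate from ridge regressions with complex penalties.

When $X$ is a counting process, (1.1) is Aalen's additive risk model. For fixed $p$ its asymptotic theory is given by McKeague (1988) and Huffer and McKeague (1991); see Anevski and Merai (2026) for a recent minimax bound. For large $p$, Gaïffas and Guilloux (2012), Lin and Lv (2013) and Hou, Bradic and Xu (2023) rely on sparsity.

When $\alpha$ and $Y$ are constant in time and $M$ is a Wiener process, (1.1) is linear regression. Without sparse coefficients, root-$n$ inference is available if $p/n$ stays sufficiently below one (Cattaneo, Jansson and Newey, 2018), if the covariance of the design is known (Chen, Liu and Mukherjee, 2024), or if a row of its inverse is sparse (Bradic, Fan and Zhu, 2022). The closest work without such assumptions concerns the explained variance. Verzelen and Gassiat (2018) showed that it cannot be estimated consistently when $p\ge n^{1+c}$. Kong and Valiant (2018) used polynomial approximation to estimate it to any fixed accuracy with $n=o(p)$. To our knowledge, the minimax exponent for a coefficient when $p/n\to\gamma>1$ was not known even in linear regression.

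Several of our tools are borrowed. The resolvent approximation in Lemma 4.2 is of a standard kind (Bai, Miao and Pan, 2007), and Mestre (2008) used complex resolvents for estimation. The duality between linear estimators and least favorable pairs goes back to work such as Donoho (1994). Polyanskiy, Suresh and Wu (2017) combined it with complex analysis to find minimax exponents. The step that makes our two bounds meet is Lemma 4.3. It constructs a prior on covariance matrices under which the relevant mixture is exactly Gaussian, given the nuisance covariates.

Section 2 contains the estimator and the results for $A_j$. Section 3 treats $\alpha_j$ itself. The proofs are in Section 4.

## 2. Rates for the integrated estimators

Let $R$ be a predictable $\{0,1\}$-valued at-risk process, with $Y=0$ when $R=0$. Take independent copies $(X_i,Y_i,R_i,M_i)$, $i=1,\dots,n$, of which the first three components are observed. We write $|\cdot|$ for Euclidean norm, $\|\cdot\|$ for operator norm and $e_j$ for the $j$th coordinate vector. Fix $0<\pi_0\le1$, $\gamma>1$ and $\kappa>1$, and put $J=[1/\kappa,1]$.

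The estimator has two tuning constants, $\eta\in(0,1)$ and $\delta\in(0,1]$. Let $\rho=\{\gamma(1+\eta)^3\}^{1/2}$ and

$$\Gamma=\{u\in\mathbb C:|u-1|=\rho,\ \operatorname{Im}u\ge\eta\},\qquad Q=\{z\in\mathbb C:|z|\le(1+\rho)^2,\ \operatorname{Im}z\ge\eta^2/2\}.$$

Choose finitely many points $u_l\in\Gamma$ and complex numbers $c_l$ for which

$$\sup_{k\in J}\Big|1-\operatorname{Re}\sum_l c_l\frac{k}{k-u_l}\Big|+\delta\sum_l|c_l| \tag{2.1}$$

is within $\delta$ of its infimum. This choice does not involve the data.

At time $t$, let $N=\sum_iR_i(t)$ and $S=N^{-1}\sum_iY_i(t)Y_i(t)'$. Let $s_1,\dots,s_N$ be the eigenvalues of the $N\times N$ matrix $(N^{-1}Y_i(t)'Y_l(t))$ formed from the subjects at risk, and put

$$m(z)=\frac1N\sum_{l=1}^N\frac1{s_l-z}.$$

For $u\in\Gamma$, let $\hat z(u)$ be the lexicographically first minimizer of $|m(z)+1/u|$ over $Q$. Define $\hat A_j^{(n)}$ by (1.3) with

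$$w_i(t)=\frac1N\operatorname{Re}\sum_l c_l\,e_j'\{S-\hat z(u_l)I\}^{-1}Y_i(t) \tag{2.2}$$

if $N\ge\pi_0n/(1+\eta)$, and $w_i(t)=0$ otherwise.

Write $E_t$ and $\operatorname{Var}_t$ for moments conditional on $R(t)=1$, and fix $L\ge4$. Let $\mathcal P_p$ be the class of models (1.1) with $p$ covariates that satisfy the following conditions for every $t$.

**(C1)** $\alpha$ is measurable and $|\alpha(t)|\le1$.

**(C2)** $P(R(t)=1)\ge\pi_0$.

**(C3)** The eigenvalues of $K(t)=E_t[Y(t)Y(t)']$ lie in $J$.

**(C4)** For all real vectors $a$ and real matrices $B$,
$$E_t(a'Y(t))^4\le L|a|^4,\qquad \operatorname{Var}_t\big(Y(t)'BY(t)\big)\le Lp\|B\|^2.$$

**(C5)** $\langle M\rangle_t=\int_0^tv(s)\,ds$ with $v$ predictable, and $E_t\,v(t)^2\le L$.

The idea behind (2.2) is that its $l$th term estimates $e_j'K(K-u_lI)^{-1}\alpha$, integrated over time, at the root-$n$ rate. We want the value of this analytic function of $u$ at $u=0$. Since $\gamma>1$, that point lies inside the circle carrying $\Gamma$, and (2.1) balances the bias and noise of continuing the function inward.

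To define the exponent, put

$$s_\pm=(\sqrt\gamma\pm1)^2,\qquad \lambda=\frac{\gamma}{\kappa-1}-\frac1\kappa,\qquad \Pi(x)=(x+\lambda)(s_--x)(s_+-x),$$

$$\omega=\omega(\gamma,\kappa)=\int_{-\lambda}^{0}\frac{dx}{\sqrt{\Pi(x)}}\Bigg/\int_{-\lambda}^{s_-}\frac{dx}{\sqrt{\Pi(x)}}. \tag{2.3}$$

Since $-\lambda<0<s_-$, we have $0<\omega<1$. The function $\omega$ is continuous on $(1,\infty)^2$ and tends to $1$ as $\gamma\downarrow1$. Finally, let

$$\mathcal R_n=\inf_{\hat A}\ \sup_{\mathcal P_p}\Big\{E\sup_{t\in[0,1]}|\hat A(t)-A_j(t)|^2\Big\}^{1/2},$$

where the infimum is over all estimators.

**Theorem 2.1.** *Suppose that $p/(\pi_0n)\to\gamma\in(1,\infty)$. Then*

$$\mathcal R_n=n^{-\omega/2+o(1)}.$$

*More precisely, let $\epsilon>0$.*

*(i) If $\delta=n^{-1/2}$ and $\eta$ is a sufficiently small constant, then*
$$\sup_{\mathcal P_p}E\sup_{t\in[0,1]}|\hat A_j^{(n)}(t)-A_j(t)|^2=O(n^{-\omega+\epsilon}).$$

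*(ii) For any estimators $T_n$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_p}P\big(|T_n-A_j(1)|>n^{-\omega/2-\epsilon}\big)\ge\tfrac12 . \tag{2.4}$$
*This remains true for the subclass in which $\alpha$ and $R$ are constant in time, $Y=Rx$ for a centered Gaussian vector $x$, $M$ is a standard Wiener process, and $R,x,M$ are independent.*

For example, $\omega(2,2)\approx0.78$. With twice as many covariates as subjects at risk and condition number $2$, the rate is about $n^{-0.39}$.

Part (i) requires no regularity in time, while part (ii) uses constant coefficients. Smoothness assumptions on $\alpha$ therefore cannot improve the exponent. The next result shows that the positivity of a hazard function cannot improve it either.

**Theorem 2.2.** *Suppose that $\pi_0<1$ and $p/(\pi_0n)\to\gamma\in(1,\infty)$. Then (2.4) holds for the subclass of $\mathcal P_p$ in which $X$ is the counting process of one right-censored survival time, $R$ is its at-risk indicator and $\alpha$ is constant. The minimax rate over this subclass is thus $n^{-\omega/2+o(1)}$.*

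**Corollary 2.3.** *Let $y_i=x_i'\beta+\varepsilon_i$, $i=1,\dots,n$, with independent $x_i\sim N(0,\Sigma)$ and $\varepsilon_i\sim N(0,1)$. Suppose that $|\beta|\le1$, that $\Sigma$ is unknown with eigenvalues in $J$, and that $p/n\to\gamma\in(1,\infty)$. Then the minimax root mean squared error for $\beta_j$ is $n^{-\omega/2+o(1)}$.*

We can also say where consistency ends. The following is the counterpart, for model (1.1), of the results of Verzelen and Gassiat and of Kong and Valiant. Its sufficiency part uses a sample version of a geometric series for the inverse, like the Euler–Knopp series in the appendix of McKeague (1986b).

**Theorem 2.4.** *For an arbitrary sequence $p=p_n$, we have $\mathcal R_n\to0$ if and only if $\limsup_n\log p_n/\log n\le1$.*

We comment briefly on the conditions. Given (C3), condition (C1) amounts to a bound on the second moment of the drift. Condition (C3) replaces McKeague's requirement that all normalized cross moments be smaller than $1/(p-1)$; its upper limit $1$ is a choice of units. For suitable $L$, condition (C4) holds for Gaussian covariates, for $K^{1/2}\xi$ when $\xi$ has independent standardized coordinates with bounded fourth moments, and for laws with a bounded Poincaré constant. Conditioning on an event of probability at least $\pi_0$ preserves (C4) with $L/\pi_0$ in place of $L$, so it can be checked before censoring. For counting processes $v=\alpha'Y$, and (C5) follows from (C1) and (C3).

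By Theorem 2.1(i) and Chebyshev's inequality, the confidence band

$$\hat A_j^{(n)}(t)\pm n^{-\omega/2+\epsilon},\qquad t\in[0,1],$$

has coverage tending to one uniformly over $\mathcal P_p$. By (ii), no band of half-width $n^{-\omega/2-\epsilon}$ has uniform asymptotic coverage above $1/2$.

The loss in rate is due entirely to ignorance of $K$. If $K$ were known, the weights $N^{-1}e_j'K(t)^{-1}Y_i(t)$ would give the rate $n^{-1/2}$ for every $p$, by (4.7) below. Our estimator uses $\pi_0$, $\gamma$ and the interval $J$. We do not determine the factor $n^{o(1)}$ or a limit distribution.

## 3. Smoothing the estimators

Fix $t_0\in(0,1)$ and $\nu>0$, and let $\ell$ be the largest integer smaller than $\nu$. Call a function *$\nu$-smooth* if its $\ell$th derivative is Lipschitz of order $\nu-\ell$ with constant $1$. Let $H$ be a bounded kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell$. Following Ramlau-Hansen (1983) and McKeague (1986b), put

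$$\tilde\alpha_j^{(n)}(t_0)=\frac1{b_n}\int_0^1H\Big(\frac{t_0-s}{b_n}\Big)\,d\hat A_j^{(n)}(s).$$

Smoothing over a short window increases the noise, so the extrapolation in (2.1) has to be tuned together with the bandwidth.

**Theorem 3.1.** *Suppose that $p/(\pi_0n)\to\gamma\in(1,\infty)$. Over the members of $\mathcal P_p$ for which $\alpha_j$ is $\nu$-smooth, the minimax root mean squared error for $\alpha_j(t_0)$ is*

$$n^{-\nu\omega/(2\nu+\omega)+o(1)}. \tag{3.1}$$

*The estimator $\tilde\alpha_j^{(n)}(t_0)$ attains this exponent to within any given $\epsilon>0$ if $b_n=n^{-\omega/(2\nu+\omega)}$, $\delta=(nb_n)^{-1/2}$ and $\eta$ is small enough. The lower bound holds even when $M$ is a standard Wiener process and each of $\alpha_1,\dots,\alpha_p$ is $\nu$-smooth.*

As $\gamma\downarrow1$, the exponent in (3.1) tends to the classical value $\nu/(2\nu+1)$.

## 4. Proofs of Theorems

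**Notation.** By symmetry we take $j=1$. A prime denotes transposition without conjugation. The letter $C$ denotes constants that may depend on fixed quantities such as $\pi_0,\kappa,L,\gamma,\eta$, but not on $n,p,t,\delta$ or the member of $\mathcal P_p$.

We use the following standard facts.

- *Efron–Stein inequality.* If $F$ is a function of independent variables and $F_i$ does not depend on the $i$th, then $\operatorname{Var}F\le\sum_iE|F-F_i|^2$.
- *Gaussian concentration.* If $g\sim N(0,\Sigma)$, then $P(|g|>(\operatorname{tr}\Sigma)^{1/2}+x)\le\exp\{-x^2/(2\|\Sigma\|)\}$.
- *Extreme singular values.* If $\Xi$ is a standard Gaussian $N\times q$ matrix with $q\ge N$, its singular values lie in $[\sqrt q-\sqrt N-x,\ \sqrt q+\sqrt N+x]$ with probability at least $1-2e^{-x^2/2}$.
- *Marchenko–Pastur law.* If also $q/N\to\gamma_1$ and $\lambda_0>0$ is fixed, then $\operatorname{tr}(\Xi'\Xi+N\lambda_0I)^{-1}$ converges in probability to the positive root of $\lambda_0x+x/(1+x)=\gamma_1$.

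For the first two see Boucheron, Lugosi and Massart (2013). For the last two see Davidson and Szarek (2001, Theorem II.13) and Marchenko and Pastur (1967).

The exponent enters through the next lemma, which is proved in the Appendix.

**Lemma 4.1.** *Let $\gamma,\kappa>1$ and $0<\omega_-<\omega(\gamma,\kappa)<\omega_+<1$.*

*(i) For each sufficiently small $\eta$, the infimum of (2.1) is at most $C\delta^{\omega_-}$ for all $\delta\in(0,1]$.*

*(ii) There are a compact interval $B\subset(0,\infty)$, containing $[s_-,s_+]$ in its interior, and a constant $C$ with the following property. For each $\delta\in(0,1]$ there is a real rational function*

$$r(s)=\theta+\sum_{l=1}^dc_l\frac{s}{s+\lambda_l} \tag{4.1}$$

*with $\theta=\delta^{\omega_+}/C$, $\ \lambda_l\ge\lambda$, $\ \sum_l|c_l|\le1$, $\ d\le C/\delta$ and $\sup_B|r|\le2\delta$.*

**Lemma 4.2.** *Let $(x_i,v_i)$, $i=1,\dots,N$, be independent, each with the conditional law of $(Y(t),v(t))$ given $R(t)=1$. Suppose that (C3)–(C5) hold and that $p/N\le\rho^2/(1+\eta)$. Form $S,m,\hat z$ from the $x_i$, and put $G(z)=(S-zI)^{-1}$ and $K=K(t)$. Then for $u\in\Gamma$ and unit vectors $a,b$,*

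$$E\big|a'G(\hat z(u))Sb-a'K(K-uI)^{-1}b\big|^2\le C/N,\qquad E\big[|a'G(\hat z(u))x_1|^2v_1\big]\le C.$$

**Proof.** *Step 1: fixed $z$.* Let $z$ belong to a compact subset $Q_1$ of the open upper half-plane that contains $Q$ in its interior. By separating real and imaginary parts, (C4) extends to complex $a$ and $B$ with a larger constant. Put

$$G_i=(S-N^{-1}x_ix_i'-zI)^{-1},\qquad q_i=N^{-1}x_i'G_ix_i,\qquad \zeta_i=(1+q_i)^{-1},\qquad \bar m=Em.$$

Each of $\|G\|$, $\|G_i\|$ and $|m|$ is at most $1/\operatorname{Im}z$. Since $\operatorname{Im}\{z/(s-z)\}\ge0$ for $s\ge0$, the numbers $zq_i$, $zm$ and $z\bar m$ have nonnegative imaginary parts. Hence

$$|\zeta_i|,\quad\|(I+mK)^{-1}\|,\quad\|(I+\bar mK)^{-1}\|\ \le\ |z|/\operatorname{Im}z\ \le\ C. \tag{4.2}$$

The Sherman–Morrison formula gives $Gx_i=\zeta_iG_ix_i$ and $G-G_i=-N^{-1}\zeta_iG_ix_ix_i'G_i$. As $G_i$ is independent of $(x_i,v_i)$, conditions (C4) and (C5) and the Cauchy–Schwarz inequality yield

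$$E|a'(G-G_i)b|^2\le CN^{-2},\qquad E\big[|a'Gx_i|^2v_i\big]\le C. \tag{4.3}$$

Computing $\operatorname{tr}(GS)$ from the eigenvalues, and again from the formula for $Gx_i$, gives

$$N^{-1}\operatorname{tr}(GS)=1+zm=1-N^{-1}\sum_i\zeta_i. \tag{4.4}$$

In particular $E\zeta_1=-z\bar m$.

Changing one observation changes $G_1$ by a matrix of rank at most two and of bounded norm. So the Efron–Stein inequality gives $\operatorname{Var}\{N^{-1}\operatorname{tr}(G_1K)\}\le C/N$. Applying (C4) conditionally on $G_1$, we get $\operatorname{Var}q_1\le C/N$. By (4.2), the map $q\mapsto(1+q)^{-1}$ is Lipschitz on the range of $q_1$. Therefore $\operatorname{Var}\zeta_1\le C/N$, and $\operatorname{Var}m\le C/N$ by (4.4).

The variable $(a'G_1x_1)(x_1'b)$ has bounded second moment, so

$$E[a'GSb]=E[\zeta_1(a'G_1x_1)(x_1'b)]=-z\bar m\,E[a'G_1Kb]+O(N^{-1/2}).$$

By (4.3) we may replace $G_1$ by $G$ on the right. Put $T=E(GS)=I+zEG$. We have shown that $T=\bar m(I-T)K+O(N^{-1/2})$ in operator norm. By (4.2),

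$$T=\bar mK(I+\bar mK)^{-1}+O(N^{-1/2}).$$

The Efron–Stein inequality and (4.3) give $\operatorname{Var}(a'GSb)\le C/N$. Replacing $\bar m$ by $m$ in the last display costs at most $C|m-\bar m|$. Consequently

$$E|a'\Delta(z)b|^2\le C/N,\qquad\text{where }\ \Delta(z)=GS-mK(I+mK)^{-1}. \tag{4.5}$$

*Step 2: uniformity in $z$.* If $f$ is analytic in the upper half-plane, the mean value property bounds $\sup_Q|f|^2$ by a constant times the area integral of $|f|^2$ over $Q_1$. Thus (4.3) and (4.5) give

$$E\sup_{z\in Q}|a'\Delta(z)b|^2\le C/N,\qquad E\sup_{z\in Q}|a'G(z)x_1|^2v_1\le C. \tag{4.6}$$

This proves the second assertion of the lemma.

*Step 3: the choice of $\hat z$.* Let $k_1,\dots,k_p$ be the eigenvalues of $K$, and define

$$\Psi(u)=u+\frac1N\sum_l\frac{uk_l}{u-k_l},\qquad \chi(u)=\frac1N\sum_l\frac{k_l^2}{|u-k_l|^2}.$$

Then $\operatorname{Im}\Psi(u)=(1-\chi(u))\operatorname{Im}u$. For $u\in\Gamma$ and $0<k\le1$ we have $|u-k|\ge\rho-(1-k)\ge\rho k$. It follows that $\chi(u)\le1/(1+\eta)$ and $|\Psi(u)|\le(1+\rho)^2$. So the nonrandom point $z_0=\Psi(u)$ lies in $Q$.

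Put $u_1=-1/m(z_0)$, which has positive imaginary part, and $e=N^{-1}\operatorname{tr}\Delta(z_0)$. Since $p/N$ is bounded, (4.5) gives $E|e|^2\le C/N$. By (4.4), with $m=m(z_0)$,

$$e=1+z_0m-\frac1N\sum_l\frac{mk_l}{1+mk_l}=\frac{\Psi(u_1)-\Psi(u)}{u_1}.$$

The first expression and (4.2) show that $|1-e|\le C|m|$.

Suppose that $|e|$ is below a sufficiently small constant. Then $|u_1|\le C$, and so $|\Psi(u_1)-z_0|<\eta^2/2$. This implies $\operatorname{Im}\Psi(u_1)>0$, that is, $\chi(u_1)<1$. By the Cauchy–Schwarz inequality,

$$|\Psi(u_1)-\Psi(u)|=|u_1-u|\,\Big|1-\frac1N\sum_l\frac{k_l^2}{(u_1-k_l)(u-k_l)}\Big|\ge\big\{1-(1+\eta)^{-1/2}\big\}|u_1-u|.$$

Hence $|m(z_0)+1/u|=|m(z_0)|\,|u_1-u|/|u|\le C|e|$. If $|e|$ exceeds that small constant, the same bound holds because its left side is bounded.

By the definition of $\hat z$, we conclude that $E|m(\hat z(u))+1/u|^2\le C/N$. Finally,

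$$mK(I+mK)^{-1}-K(K-uI)^{-1}=(m+1/u)(I+mK)^{-1}\,uK(uI-K)^{-1},$$

whose norm is at most $C|m+1/u|$. Together with (4.6), this proves the first assertion. □

**Proof of Theorem 2.1(i).** The weights are Borel functions of $(R_l(t),Y_l(t))_{l\le n}$. They are therefore predictable in the product filtration, in which the $M_i$ are orthogonal martingales. For any such weights put

$$D(t)=\sum_iw_i(t)Y_i(t)'\alpha(t)-\alpha_1(t),\qquad V(t)=\sum_iw_i(t)^2v_i(t).$$

The estimation error is $\int_0^tD\,ds+\sum_i\int_0^tw_i\,dM_i$. Doob's inequality gives

$$E\sup_t|\hat A_1^{(n)}(t)-A_1(t)|^2\le2\int_0^1ED(t)^2dt+8\int_0^1EV(t)\,dt. \tag{4.7}$$

Fix $t$. By (C2) and Chebyshev's inequality, the event $N<\pi_0n/(1+\eta)$ has probability at most $C/n$. On that event $|D|\le1$ and $V=0$. On its complement $p/N\le\rho^2/(1+\eta)$ for large $n$, so Lemma 4.2 applies conditionally on $R_1(t),\dots,R_n(t)$.

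Let $g(k)=\operatorname{Re}\sum_lc_lk/(k-u_l)$. Then $|e_1'g(K)\alpha-\alpha_1|\le\sup_J|1-g|$, and Minkowski's inequality gives

$$(ED^2)^{1/2}\le\sup_J|1-g|+Cn^{-1/2}\Big(1+\sum_l|c_l|\Big),\qquad (EV)^{1/2}\le Cn^{-1/2}\sum_l|c_l|.$$

Fix $\omega_-<\omega$ and take $\eta$ as in Lemma 4.1(i). For $n^{-1/2}\le\delta\le1$ we obtain

$$\sup_tED(t)^2\le C\delta^{2\omega_-},\qquad \sup_tEV(t)\le\frac{C\delta^{2\omega_-}}{n\delta^2}. \tag{4.8}$$

Now take $\delta=n^{-1/2}$ and $\omega_->\omega-\epsilon$, and use (4.7). □

All the lower bounds use the following construction. Fix $\kappa_1\in(1,\kappa)$ and $\sigma>0$ with $\kappa_1/\kappa<\sigma^2<1$. Let $N$ and $q$ be integers and $0<\tau\le1$. Let $r$ have the form (4.1), with $\theta>0$ and all $\lambda_l\ge\lambda_0>0$. Define $a,b\in\mathbb R^d$ by

$$a_l=|c_l|^{1/2},\qquad b_l=\operatorname{sgn}(c_l)|c_l|^{1/2}.$$

Draw a $q\times d$ matrix $U$, with columns $U_l$, from the density proportional to

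$$\det(I+UU')^{-N/2}\exp\Big(-\frac N2\sum_l\lambda_l|U_l|^2\Big). \tag{4.9}$$

Given $U$, draw independent $z_i\sim N(0,(I+UU')^{-1})$ and standard normal $\xi_i,\varepsilon_i$, for $i=1,\dots,N$. Set

$$x_i=\sigma\begin{pmatrix}\xi_i+z_i'Ua\\ z_i\end{pmatrix},\qquad \beta=\frac1\sigma\begin{pmatrix}\theta\\ Ub-\theta Ua\end{pmatrix},\qquad y_i=\pm\tau x_i'\beta+\varepsilon_i.$$

Given $U$, this is a sample from a Gaussian linear model with coefficient vector $\pm\beta$, whose first entry is $\pm\theta/\sigma$. Let $P_\pm$ be the laws of $(x_i,y_i)_{i\le N}$ with $U$ integrated out. Let $Z$ be the matrix with rows $z_i'$, and put $W=ZZ'/N$.

Choose a compact interval $J_0\subset(1/\kappa,1)$ that contains $[\sigma^2/\kappa_1,\sigma^2]$ in its interior. Call $U$ *admissible* if $|\beta|\le1$ and the eigenvalues of $\Sigma=\operatorname{Cov}(x_i\mid U)$ lie in $J_0$. The matrix $\Sigma$ differs from $\sigma^2\operatorname{diag}(1,(I+UU')^{-1})$ by at most $|Ua|+|Ua|^2$ in norm. Hence there is a constant $\epsilon_1>0$ such that $U$ is admissible whenever

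$$\|U\|^2\le\kappa_1-1+\epsilon_1\quad\text{and}\quad\theta+\sum_l|c_l|\le\epsilon_1. \tag{4.10}$$

**Lemma 4.3.** *Suppose that $N\to\infty$, $d=o(N)$, $q\ge N+d$, and $q/(N\lambda_0)$ is bounded.*

*(i) $\|U\|^2\le\operatorname{tr}(Z'Z+N\lambda_0I)^{-1}+o_P(1)$.*

*(ii) With probability tending to one, every eigenvalue $s$ of $W$ satisfies $|\sqrt s-\sqrt{q/N}|\le1+o(1)$.*

*(iii) Suppose that nonrandom sets $B_N$ contain the spectrum of $W$ with probability tending to one, and that $\tau\sup_{B_N}|r|=o(N^{-1/2})$. Then $\|P_+-P_-\|_{TV}\to0$.*

**Proof.** The determinant in (4.9) cancels the one in the density of $Z$ given $U$. So the joint density of $(U,Z)$ is proportional to

$$\exp\Big\{-\tfrac12\operatorname{tr}Z'Z-\tfrac12\sum_lU_l'(Z'Z+N\lambda_lI)U_l\Big\}.$$

Thus, given $Z$, the columns of $U$ are independent and

$$U_l\sim N\big(0,(Z'Z+N\lambda_lI)^{-1}\big). \tag{4.11}$$

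(i) Put $C_0=(Z'Z+N\lambda_0I)^{-1}$. Given $Z$, the image under $U$ of any fixed unit vector is centered Gaussian with covariance at most $C_0$. Fix $x\in(0,1)$ and take an $x$-net of the unit sphere in $\mathbb R^d$ with at most $(3/x)^d$ points. Gaussian concentration gives

$$\|U\|\le\frac{(\operatorname{tr}C_0)^{1/2}+x}{1-x}$$

except with probability $(3/x)^d\exp(-N\lambda_0x^2/2)$. This probability tends to zero, since $\lambda_0$ is bounded away from zero. As $\operatorname{tr}C_0\le q/(N\lambda_0)$ is bounded and $x$ is arbitrary, (i) follows.

(ii) Write $Z=\Xi(I+UU')^{-1/2}$, where $\Xi$ is standard Gaussian and independent of $U$. Let $P_U$ be the projection onto the orthogonal complement of the columns of $U$. Then

$$\Xi P_U\Xi'\le NW\le\Xi\Xi'.$$

The outer matrices are Wishart, with $q-d$ and $q$ degrees of freedom. Apply the singular value bound with $x=N^{1/4}$.

(iii) The law of $Z$ is the same under $P_+$ and $P_-$. Apart from the known factor $\sigma$, the remaining data are the two $N$-vectors

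$$\xi+\sum_la_lZU_l\qquad\text{and}\qquad y=\pm\tau\Big(\theta\xi+\sum_lb_lZU_l\Big)+\varepsilon.$$

By (4.11), given $Z$ the vectors $ZU_l$ are independent and Gaussian, with covariances $W(W+\lambda_lI)^{-1}$. So the two data vectors are jointly centered Gaussian. Their covariance matrices are functions of $W$, are at least $I$, and do not depend on the sign. Their cross covariance is

$$\pm\tau\Big\{\theta I+\sum_lc_lW(W+\lambda_lI)^{-1}\Big\}=\pm\tau\,r(W).$$

In an eigenbasis of $W$ we therefore have $N$ independent bivariate normal pairs. Their correlations are $\pm\varrho_i$, where $|\varrho_i|\le\tau|r(s_i)|$ and the $s_i$ are the eigenvalues of $W$. The Kullback–Leibler divergence between the two conditional laws is $\sum_i2\varrho_i^2/(1-\varrho_i^2)$. This is uniformly $o(1)$ when all $s_i\in B_N$, and Pinsker's inequality completes the proof. □

**Lemma 4.4.** *Let $p/(\pi_0n)\to\gamma>1$, let $q=p-1$ or $q=p-2$, and let $\omega<\omega_+<1$. There are integers $N=N_n$ with $\pi_0<\lim N/n<\infty$, a compact interval $J_0\subset(1/\kappa,1)$ and a constant $C$ with the following property.*

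*Let $N^{-1/2}\le\tau=\tau_n\le1$ and put*
$$\beta_*=\frac{(N\tau^2)^{-\omega_+/2}}{C\log n}.$$
*Let $T_n$ be any possibly randomized estimator based on $N$ independent copies of $(x,y)$, where $x\sim N_{q+1}(0,\Sigma)$, $y=\tau x'\beta+\varepsilon$, and $\varepsilon$ is independent standard normal. Then there are $\Sigma$ with spectrum in $J_0$, and $\beta$ with $|\beta|\le1$ and $\max_l|\beta_l|=|\beta_1|=\beta_*$, for which*
$$P(|T_n-\beta_1|\ge\beta_*)\ge\tfrac12-o(1).$$

**Proof.** By continuity, choose $\gamma_1\in(1,\gamma)$ and $\kappa_1\in(1,\kappa)$ with $\omega(\gamma_1,\kappa_1)<\omega_+$. Put

$$N=\lfloor p/\gamma_1\rfloor,\qquad \delta=(N\tau^2)^{-1/2},\qquad \lambda_0=\frac{\gamma_1}{\kappa_1-1}-\frac1{\kappa_1}.$$

Take the function given by Lemma 4.1(ii) for $(\gamma_1,\kappa_1)$, divide it by $\log n$, and use the result as $r$ in the construction. Then

$$d=O(\sqrt N),\qquad \theta+\sum_l|c_l|\to0,\qquad \tau\sup_B|r|\le\frac{2}{\sqrt N\log n},$$

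and $\beta_*=\theta/\sigma$ has the stated form. Since $q/N\to\gamma_1$, parts (ii) and (iii) of Lemma 4.3 give $\|P_+-P_-\|_{TV}\to0$.

The matrix $Z'Z-\Xi'\Xi$ has rank at most $2d$. Replacing $Z$ by $\Xi$ in Lemma 4.3(i) therefore changes the trace by at most $2d/(N\lambda_0)\to0$. The positive root of $\lambda_0x+x/(1+x)=\gamma_1$ is $\kappa_1-1$. So the Marchenko–Pastur law gives $\|U\|^2\le\kappa_1-1+o_P(1)$. By (4.10), $U$ is admissible with probability tending to one.

The density (4.9) is invariant under left multiplication by orthogonal matrices, so $Ub-\theta Ua$ is spherically symmetric. Hence, with probability tending to one, $\max_{l\ge2}|\beta_l|\le N^{-1/2}\log N$. This is smaller than $\beta_*$ for large $n$, because $\omega_+<1$.

Finally, the events $\{|T_n-\beta_*|<\beta_*\}$ and $\{|T_n+\beta_*|<\beta_*\}$ are disjoint. Thus

$$P_+(|T_n-\beta_*|\ge\beta_*)+P_-(|T_n+\beta_*|\ge\beta_*)\ge1-\|P_+-P_-\|_{TV}. \tag{4.12}$$

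Discarding the exceptional values of $U$ costs $o(1)$. So some remaining value of $U$ and some choice of sign have the required property. □

**Proof of Theorem 2.1(ii).** Take $q=p-1$. Let $\phi$ be a measurable function with $|\phi|\le1$, and put $\tau^2=\int_0^1\phi^2$. Consider the model

$$R\sim\text{Bernoulli}(\pi_0),\qquad Y(t)=Rx,\qquad x\sim N(0,\Sigma),\qquad \alpha(t)=\phi(t)\beta, \tag{4.13}$$

where $M$ is a standard Wiener process, $X(0)=0$, and $R,x,M$ are independent. For $(\Sigma,\beta)$ as in Lemma 4.4, it belongs to $\mathcal P_p$.

For a subject at risk, $y=\tau^{-1}\int\phi\,dX$ equals $\tau x'\beta+\varepsilon$. The process $X(t)-\tau^{-1}y\int_0^t\phi$ is independent of $(x,y)$ and has a known law. With probability tending to one, at most $N$ subjects are at risk. So the whole sample can be simulated from $N$ pairs $(x,y)$, without knowledge of $(\Sigma,\beta)$ and with total variation error $o(1)$. The conclusion of Lemma 4.4 therefore applies to every estimator in model (4.13).

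Take $\phi\equiv1$, so that $\tau=1$ and $A_1(1)=\beta_1$. Choosing $\omega_+<\omega+2\epsilon$ gives (2.4). □

**Proof of Corollary 2.3.** Take $\pi_0=1$ and $\phi\equiv1$ in (4.13), with $y_i=X_i(1)$. The weights (2.2) are then constant in time, so $\hat A_1^{(n)}(1)=\sum_iw_iy_i$ depends only on the regression data. Both bounds follow from Theorem 2.1. □

**Proof of Theorem 2.2.** Apply Lemma 4.4 with $q=p-2$ and $\tau=1$. Choose $\pi_1$ with $\pi_0<\pi_1<\min(1,\lim N/n)$, and put $h=1/\log n$.

A subject has covariates $x\sim N(0,\Sigma)$, together with a constant covariate $\sigma$ such that $\sigma^2\in J_0$. The subject is censored at time zero if $|x'\beta|>\log n$, or if an independent trial with success probability $\pi_1$ fails. Otherwise the subject is followed on $[0,1]$, with constant hazard

$$h+h^2x'\beta\in[0,2h].$$

This is model (1.1) with $Y(t)=R(t)(x',\sigma)'$ and $\alpha=(h^2\beta',h/\sigma)'$.

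For large $n$, conditions (C1), (C2) and (C5) clearly hold. The law of $x$ given $R(t)=1$ has a density $f_t$ relative to $N(0,\Sigma)$. Uniformly in $t,\Sigma,\beta$, it satisfies $f_t\le1+o(1)$ and $E(f_t-1)^2=o(1)$. By the Cauchy–Schwarz inequality, $\|K(t)-\operatorname{diag}(\Sigma,\sigma^2)\|=o(1)$, which gives (C3). Before conditioning, the two quantities in (C4) are at most $3|a|^4$ and $(2p+4)\|B\|^2$. So (C4) holds as well.

We now simulate this model from a pair $(x,y)$ with $y=x'\beta+\varepsilon$. Put

$$F_y(t)=\exp\{-(h+h^2y)t-h^4t^2/2\}.$$

Let $\mu_y$ be the signed measure on $[0,1]\cup\{\infty\}$ with density $-dF_y/dt$ on $[0,1]$ and mass $F_y(1)$ at $\infty$. We have

$$E[F_y(t)\mid x]=\exp\{-(h+h^2x'\beta)t\}.$$

Thus, when $|x'\beta|\le\log n$, the conditional mean of $\mu_y$ is the law of the survival time censored at $1$.

If $y\ge-\log n$, then $F_y$ is nonincreasing and $\mu_y$ is a probability measure. In all cases the total variation of $\mu_y$ is at most $(3+|y|)e^{|y|}$. Perform the independent trial. On success, draw the survival time from $\mu_y$ if $y\ge-\log n$, and arbitrarily otherwise. The total variation error for one subject is at most

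$$P(|x'\beta|>\log n)+E\big[(4+|y|)e^{|y|};\ |y|>\log n\big].$$

This is $o(1/n)$, since $x'\beta$ and $y$ are centered normal with variances at most $2$.

With probability tending to one, at most $N$ trials succeed. So Lemma 4.4 applies to every estimator based on the survival data. Since $A_1(1)=\beta_1/(\log n)^2$, choosing $\omega_+<\omega+2\epsilon$ gives (2.4). □

**Proof of Theorem 2.4.** *Sufficiency.* Fix an integer $\ell\ge1$. At time $t$, use zero weights if $N<\pi_0n/2$; this has probability $O(1/n)$. Otherwise form $\ell$ disjoint groups of $N_0=\lfloor N/\ell\rfloor$ subjects at risk, with sample second moment matrices $S_1,\dots,S_\ell$. Put

$$a_0=e_1,\qquad a_l=(I-S_l)a_{l-1}.$$

Give subject $i$ in group $l$ the weight $N_0^{-1}a_{l-1}'Y_i(t)$, and give all other subjects weight zero. Then $\sum_iw_iY_i=e_1-a_\ell$, so

$$D=-a_\ell'\alpha=-e_1'(I-K)^\ell\alpha+\sum_{l=1}^\ell a_{l-1}'(S_l-K)(I-K)^{\ell-l}\alpha.$$

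Condition on the risk set. The terms of the sum are martingale differences. By (C4), $E_t[|Y|^2(a'Y)^2]\le Lp|a|^2$, and hence $E|a_l|^2\le(1+Lp/N_0)^l$. It follows that

$$ED^2+EV\le(1-1/\kappa)^{2\ell}+\frac{2L\ell}{N_0}\Big(1+\frac{Lp}{N_0}\Big)^\ell.$$

If $p\le n^{1+o(1)}$, the last term tends to zero. By (4.7), $\limsup_n\mathcal R_n^2\le8(1-1/\kappa)^{2\ell}$, and $\ell$ is arbitrary.

*Necessity.* Suppose that $p\ge n^{1+c}$ along a subsequence, for some $c>0$. In the construction (4.9), take $N=n$, $q=p-1$, $\tau=1$ and a fixed integer $d>1/c$. Put

$$\lambda_0=\frac{q}{n(\kappa_1-1)},\qquad \lambda_l=l\lambda_0,\qquad r(s)=\theta\prod_{l=1}^d\frac{1-ns/q}{1+s/\lambda_l}.$$

Partial fractions in the variable $ns/q$ put $r$ in the form (4.1), with ratios $c_l/\theta$ that do not depend on $n$. Choose a fixed $\theta>0$ small enough for the second part of (4.10). Lemma 4.3(i) gives

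$$\|U\|^2\le\frac{q}{n\lambda_0}+o_P(1)=\kappa_1-1+o_P(1),$$

so $U$ is admissible with probability tending to one.

By Lemma 4.3(ii), with probability tending to one the eigenvalues of $W$ satisfy $ns/q=1+O(n^{-c/2})$. At such points $|r(s)|=O(n^{-cd/2})=o(n^{-1/2})$. Hence $\|P_+-P_-\|_{TV}\to0$. Apply (4.12) with $\beta_*=\theta/\sigma$, together with the simulation of (4.13) with $\phi\equiv1$. It follows that $\mathcal R_n$ is bounded away from zero along the subsequence. □

**Proof of Theorem 3.1.** Write $H_n(s)=b_n^{-1}H((t_0-s)/b_n)$. By Taylor's theorem,

$$\tilde\alpha_1^{(n)}(t_0)-\alpha_1(t_0)=\int_0^1H_nD\,ds+\sum_i\int_0^1H_nw_i\,dM_i+O(b_n^\nu).$$

We have $\int|H_n|\le C$, $\int H_n^2\le C/b_n$ and $nb_n\delta^2=1$. So (4.8) bounds the mean squared error by $C(\delta^{2\omega_-}+b_n^{2\nu})$. Since

$$\delta^\omega=b_n^\nu=n^{-\nu\omega/(2\nu+\omega)},$$

taking $\omega_-$ close to $\omega$ proves the upper bound.

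For the lower bound, use (4.13) with $\phi(t)=\phi_0((t-t_0)/b_n)$. Here $\phi_0$ is infinitely differentiable, is supported on $[-1,1]$, and satisfies $0\le\phi_0\le\phi_0(0)=1$. Then $\tau^2\asymp b_n$, and Lemma 4.4 applies with

$$\beta_*\asymp\frac{n^{-\nu\omega_+/(2\nu+\omega)}}{\log n}=o(b_n^\nu).$$

Every coordinate of $\beta$ is at most $\beta_*$ in absolute value. So every $\alpha_l=\beta_l\phi$ is $\nu$-smooth for large $n$. Since $\alpha_1(t_0)=\beta_1$, letting $\omega_+\downarrow\omega$ completes the proof. □

### Appendix to the proof of Theorem 2.1

We first identify $\omega$ as a harmonic measure. Let $\mathbb D_\gamma=\{u:|u-1|<\sqrt\gamma\}$, a disc that contains both $J$ and $0$. The Joukowski map

$$\psi(u)=1+\gamma+(u-1)+\frac{\gamma}{u-1}$$

takes $\mathbb D_\gamma$ conformally onto the complement of $[s_-,s_+]$ in the Riemann sphere. It satisfies $\psi(0)=0$ and $\psi(J)=[-\infty,-\lambda]$.

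The Schwarz–Christoffel integral $\Lambda(z)=\int_{-\lambda}^z\Pi(x)^{-1/2}dx$ maps the upper half-plane onto a rectangle. Its real part is $0$ on $[-\infty,-\lambda]$ and $\Lambda(s_-)$ on $[s_-,s_+]$. This real part extends harmonically, by even reflection, across the rest of the real line. Therefore

$$\Theta_\gamma=\frac{\operatorname{Re}\Lambda\circ\psi}{\Lambda(s_-)}$$

is continuous on the closed disc, harmonic in $\mathbb D_\gamma\setminus J$, zero on $J$ and one on the boundary circle. By (2.3),

$$\Theta_\gamma(0)=\omega(\gamma,\kappa). \tag{4.14}$$

**Lemma 4.5.** *Let $\Phi$ be a family of real continuous functions on a compact interval $T$, and let $\delta>0$. Let $\mathcal E$ be the infimum of*
$$\sup_T\Big|1-\sum_lc_l\varphi_l\Big|+\delta\sum_l|c_l|$$
*over finite real combinations of members of $\Phi$. Then there is a signed measure $\mu$ on $T$, of total variation at most one, such that $\mu(T)=\mathcal E$ and $|\int\varphi\,d\mu|\le\delta$ for all $\varphi\in\Phi$.*

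**Proof.** Replacing the constant $1$ by a general $g\in C(T)$ defines a seminorm. This seminorm is at most $\sup_T|g|$, and it is at most $\delta$ on $\Phi$. By the Hahn–Banach theorem, it dominates a linear functional that equals $\mathcal E$ at $g=1$. The Riesz representation theorem gives $\mu$. □

**Proof of Lemma 4.1.** (i) Apply Lemma 4.5 on $T=J$ to the functions $k\mapsto\operatorname{Re}\{c\,k/(k-u)\}$, with $|c|=1$ and $u\in\Gamma$. Then $\mathcal E$ is the infimum of (2.1). The function

$$f(u)=\int_J\frac{k}{k-u}\,d\mu(k)$$

is analytic off $J$, with $f(0)=\mathcal E$ and $|f(u)|\le1/\operatorname{dist}(u,J)$. Also $|f|\le\delta$ on $\Gamma$ and on its reflection in the real axis.

Put $\epsilon_0=(\omega-\omega_-)/3$ and $\Theta=\Theta_{\rho^2}$. Let $g$ be the Poisson integral, in $\mathbb D_{\rho^2}$, of the indicator of the two boundary arcs on which $|\operatorname{Im}u|<\eta$. For small $\eta$ we have $g(0)\le\epsilon_0$. By (4.14) and continuity, we also have $\Theta(0)\ge\omega-\epsilon_0$.

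The open set $\Omega=\{u\in\mathbb D_{\rho^2}:\Theta(u)>\epsilon_0\}$ contains $0$ and lies at a positive distance from $J$. So $|f|\le C$ on its closure, for some $C\ge1$ independent of $\delta$. The function

$$\log(|f|/C)+(\Theta-\epsilon_0-g)\log(1/\delta)$$

is subharmonic in $\Omega$. Its upper limit is nonpositive at every boundary point, because at such a point either $\Theta=\epsilon_0$, or $|f|\le\delta$, or $g$ tends to $1$. The maximum principle gives

$$\mathcal E=f(0)\le C\delta^{\Theta(0)-\epsilon_0-g(0)}\le C\delta^{\omega_-}.$$

(ii) Choose $\gamma_2\in(1,\gamma)$ with $\omega(\gamma_2,\kappa)<\omega_+$. Let $\psi$ still be the map defined with $\gamma$. The image under $\psi$ of the closure of $\mathbb D_{\gamma_2}$ is a compact subset of the sphere that is disjoint from $[s_-,s_+]$. Choose a compact interval $B\subset(0,\infty)$ that contains $[s_-,s_+]$ in its interior and is also disjoint from this image.

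Apply Lemma 4.5 on $T=B$ to the functions $s\mapsto s/(s+x)$ with $x\ge\lambda$, and put

$$f(u)=\int_B\frac{s}{s-\psi(u)}\,d\mu(s).$$

This function is analytic near the closure of $\mathbb D_{\gamma_2}$, and is bounded on that closure by a constant independent of $\delta$. Since $\psi(J)=[-\infty,-\lambda]$, we have $|f|\le\delta$ on $J$. Also $f(0)=\mathcal E$. The maximum principle in $\mathbb D_{\gamma_2}\setminus J$ gives

$$\mathcal E\le C\delta^{1-\Theta_{\gamma_2}(0)}\le C\delta^{1-\omega_+}.$$

After enlarging $C$, we therefore have a finite combination, with all $\lambda_l\ge\lambda$, such that

$$\sup_{s\in B}\Big|1-\sum_l\tilde c_l\frac{s}{s+\lambda_l}\Big|+\delta\sum_l|\tilde c_l|\le C\delta^{1-\omega_+}.$$

Multiply the function inside the supremum by $\delta^{\omega_+}/C$. The result has the form (4.1), with $\theta=\delta^{\omega_+}/C$, $\sum_l|c_l|\le1$ and $\sup_B|r|\le\delta$.

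It remains to limit the number of terms. For $s\in B$, the quantity $s/(s+\lambda_l)$ is Lipschitz in $1/\lambda_l$ with constant $\max B$. Round each $1/\lambda_l$ down to a multiple of $\delta/\max B$, drop the terms rounded to zero, and merge equal poles. This changes $r$ by at most $\delta$ on $B$. It preserves $\theta$ and the bounds $\lambda_l\ge\lambda$ and $\sum_l|c_l|\le1$. It leaves at most $\max B/(\lambda\delta)$ terms, and $C$ may be taken larger than $\max B/\lambda$. □
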